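Claude

*Autonomous unpublished manuscript*

Article

# Negative Coefficients Determine the Optimal Worst-Case Rate of Forward–Backward–Half-Forward Methods with Memory

**Abstract:** We determine how much memory can accelerate forward–backward–half-forward (FBHF) splitting for the sum of a maximal monotone, a monotone $L$-Lipschitz and a $\beta$-cocoercive operator. We consider all methods whose steps are real linear combinations of the FBHF directions computed so far. Let $\Lambda=L+1/\beta$, and suppose that the negative coefficients in the first $N$ steps have total size at most $M/\Lambda$. We prove that the optimal worst-case residual of the best iterate is, up to absolute constants, $\Lambda d_0/\min\{N,\sqrt N+M\}$, where $d_0$ is the initial distance to the solution set. The lower bound holds on a linear problem in an infinite-dimensional Hilbert space. It allows arbitrary positive step sizes, unlimited memory, and coefficients chosen with full knowledge of the problem. Thus a rate $N^{-\theta}$ with $1/2<\theta\le1$ requires negative coefficients of total order $N^\theta$, and this amount suffices. In particular, nonnegative inertia of any depth with nonnegative relaxation, started at rest, cannot improve the worst-case order of plain FBHF.

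**Keywords:** forward–backward–half-forward splitting; multi-step inertia; acceleration; lower complexity bound; harmonic measure

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. This paper concerns the problem

$$\text{find } x\in\mathcal H\quad\text{such that}\quad 0\in Ax+Bx+Cx. \tag{1}$$

Here $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz with $L\ge0$, and $C:\mathcal H\to\mathcal H$ is $\beta$-cocoercive with $\beta>0$. We assume that a solution exists and write

$$\Lambda=L+1/\beta,\qquad \operatorname{res}(x)=\operatorname{dist}(0,Ax+Bx+Cx).$$

The distance from the starting point to the solution set is denoted by $d_0$.

The FBHF method of Briceño-Arias and Davis [1], which extends Tseng's method [2], solves (1) with one evaluation of $C$ per iteration. The best of its first $N$ iterates has residual $O(\Lambda d_0/\sqrt N)$.

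A large literature tries to speed up such methods by inertia. The idea comes from convex minimization [3,4] and was brought to monotone operators by Alvarez and Attouch [5]. It has since been combined with relaxation [6,7] and with longer memory [8]. Zong, Tang and Zhang [9] introduced a relaxed inertial FBHF method with variable step sizes. They proved weak convergence under a condition that balances inertia against relaxation, and compared parameter choices numerically. Their work raises the question of which ways of reusing past information can improve the rate, and by how much.

The rate $O(1/N)$ is known to be attainable through anchoring or correction terms, for fixed point problems [10–12] and for monotone inclusions [13]. It is optimal among deterministic fixed point methods [14]. Yoon, Ryu and Grimmer [15] described all coefficient arrays that attain the exact optimal constant. Lower bounds of order $N^{-1/2}$ are known for the proximal point method [16], for stationary methods with finite memory [17], and for Krasnosel'skiĭ–Mann iterations in normed spaces [18]. Negative momentum and negative step sizes are known to help in min–max problems [19–21]. To our knowledge, there is no earlier lower bound that ties the rate of a general time-varying method with unlimited memory to the size of its negative coefficients.

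We give such a bound and show that it is sharp. Let $v_j$ be the FBHF direction at $w_j$, computed with any step size $\gamma_j>0$, and consider

$$w_{k+1}=w_k-\sum_{j=0}^k h_{kj}v_j,\qquad h_{kj}\in\mathbb R.$$

Suppose that the negative parts of the $h_{kj}$ with $k<N$ sum to at most $M/\Lambda$. Theorems 1 and 2 show that the optimal worst-case residual of the best iterate is, up to absolute constants,

$$\frac{\Lambda d_0}{\Phi(N,M)},\qquad\text{where}\quad \Phi(N,M)=\min\{N,\ \sqrt N+M\}. \tag{2}$$

The two extreme rates are familiar. The main contribution is the lower bound for $M=o(N)$, in which the positive coefficients are completely unrestricted.

As in [17], we test the method on linear operators. The new step is a bound for the resulting scalar recursion in a sector of the complex plane. A Phragmén–Lindelöf type argument turns it into a lower bound on the imaginary axis. The matching method uses the recursive regularization idea of Allen-Zhu [22], which was applied to minimax problems in [23].

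Section 2 collects the tools from complex analysis. Section 3 defines the class of methods and proves (2). Section 4 applies the result to inertial, fixed point and primal–dual schemes. Section 5 concludes.

## 2. Preliminaries

We use the terminology of [24]. The resolvent of $A$ is $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$, and cocoercivity means $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$. The operator $B+C$ is $\Lambda$-Lipschitz, and $A+B+C$ is maximal monotone. For real $h$, put $h^\pm=\max\{\pm h,0\}$. The letters $c$ and $K$, with or without indices, denote positive absolute constants.

Fix $\rho=1/100$. For $a>0$, define a measure of mass less than one on $[-\rho,\rho]$, and a norm, by

$$d\nu_a(\omega)=\frac{a\,d\omega}{\pi(a^2+\omega^2)},\qquad \|G\|_a^2=\int_{-\rho}^{\rho}|G(i\omega)|^2\,d\nu_a(\omega).$$

**Lemma 1** ([25], Chapter 4). *Let $\Omega\subset\mathbb C$ be a bounded Jordan domain, and let $\varpi$ be its harmonic measure at $\zeta\in\Omega$, a probability measure on $\partial\Omega$.*

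*(i) If $F$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$, then $F(\zeta)=\int F\,d\varpi$ and $\log|F(\zeta)|\le\int\log|F|\,d\varpi$.*

*(ii) Let $\Omega'\supset\Omega$ be a bounded Jordan domain or a half-plane. On $\partial\Omega\cap\partial\Omega'$, the measure $\varpi$ is dominated by the harmonic measure of $\Omega'$ at $\zeta$. For a half-plane bounded by the imaginary axis, the latter has density $|\operatorname{Re}\zeta|/(\pi|\zeta-i\omega|^2)$ at $i\omega$.*

The next lemma is a Bernstein-type estimate.

**Lemma 2.** *There is an absolute constant $K_0$ with the following property. Let $n\ge1$, $0<a\le\rho/2$, and $G(\zeta)=P(\zeta)/\prod_{j=0}^{n-1}(1-\kappa_j\zeta)$, where $P$ is a polynomial of degree at most $2n+1$ and $|\kappa_j|\le1$. If $|\zeta|\le a$ and $\operatorname{Re}\zeta\ne0$, then*

$$|G(\zeta)|\le K_0\Big(\frac a{|\operatorname{Re}\zeta|}\Big)^{1/2}e^{K_0n|\operatorname{Re}\zeta|}\,\|G\|_a .$$

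**Proof.** We may assume that $\|G\|_a=1$. On the disc of radius $\rho$, the denominator of $G$ has modulus between $0.99^n$ and $1.01^n$. The density of $\nu_a$ is at least $a$. Expand $s\mapsto P(i\rho s)$ in Legendre polynomials on $[-1,1]$. By Laplace's integral formula, the Legendre polynomial of degree $l$ is bounded by $3^l$ on the unit disc. Hence

$$\max_{|\zeta|\le\rho}|G(\zeta)|\le e^{K_1n}a^{-1/2}.$$

Put $\varepsilon=|\operatorname{Re}\zeta|$. The imaginary axis cuts the disc of radius $\rho$ into two half-discs. Let $\varpi$ be the harmonic measure at $\zeta$ of the one that contains $\zeta$.

As a function of the base point, the harmonic measure of the circular arc extends by odd reflection to a harmonic function on the disc, bounded by one. The interior gradient estimate therefore shows that the arc has $\varpi$-measure at most $K_2\varepsilon$.

On the diameter, Lemma 1(ii) and the inequality $a^2+\omega^2\le3a^2|\zeta-i\omega|^2/\varepsilon^2$ give $d\varpi\le(3a/\varepsilon)\,d\nu_a$. There we use $\log|G|\le\frac12\log(1+|G|^2)$ and Jensen's inequality. Lemma 1(i) yields

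$$\log|G(\zeta)|\le\tfrac12\log(1+3a/\varepsilon)+K_2\varepsilon\big(K_1n+\tfrac12\log(1/a)\big).$$

The claim follows because $\varepsilon\le a$ and $a\log(1/a)\le1$. □

## 3. The FBHF Method with Memory

A *run* from $w_0\in\mathcal H$ is a sequence that satisfies

$$\begin{cases}x_k=J_{\gamma_kA}\big(w_k-\gamma_k(B+C)w_k\big),\\ t_k=x_k+\gamma_k(Bw_k-Bx_k),\\ v_k=(w_k-t_k)/\gamma_k,\\ w_{k+1}=w_k-\sum_{j=0}^kh_{kj}v_j\end{cases}\tag{3}$$

for some $\gamma_k>0$ and $h_{kj}\in\mathbb R$. These parameters may depend on the problem in any way. Note that $v_k\in Ax_k+Bx_k+Cw_k$. The *negative mass* of the first $N$ steps is

$$M_N=\Lambda\sum_{k=0}^{N-1}\sum_{j=0}^kh_{kj}^- .$$

It measures how far the method moves backwards along the directions it has computed.

**Remark 1.** The following methods are instances of (3).

(i) *FBHF* [1] is $w_{k+1}=t_k$. It has $M_N=0$.

(ii) *Relaxed inertial FBHF of arbitrary depth* is

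$$w_k=z_k+\sum_{l=1}^k\alpha_{kl}(z_l-z_{l-1}),\qquad z_{k+1}=(1-\lambda_k)w_k+\lambda_kt_k. \tag{4}$$

If only $\alpha_{kk}$ is nonzero, this is the method of [9] started at rest, that is, with two equal initial points. Suppose that $\alpha_{kl}\ge0$ and $\lambda_k\ge0$. Since $z_{k+1}-z_k=(w_k-z_k)-\lambda_k\gamma_kv_k$, induction shows that $z_{k+1}-z_k$ is a nonnegative combination of $-v_0,\dots,-v_k$. The same then holds for $w_{k+1}-w_k=(w_{k+1}-z_{k+1})-\lambda_k\gamma_kv_k$. Hence $M_N=0$.

(iii) *Halpern's iteration* is $w_{k+1}=(w_0+(k+1)t_k)/(k+2)$ with $\gamma_k=\gamma$. It has $h_{kj}=-\gamma(j+1)/((k+1)(k+2))$ for $j<k$, so $M_N\sim\gamma\Lambda N/2$.

(iv) *Averaging* the FBHF iterates $w_0,\dots,w_N$, with $\gamma_k=\gamma$, is one additional step of negative mass $\gamma\Lambda N/2$.

The lower bound rests on two propositions about scalar recursions. The first compares a complex recursion with a positive one. Its part (i) is analogous to a classical inequality for probabilities of monotone events ([26], Chapter 2). Part (ii) is the key estimate: inside a sector, the real parts of the multipliers control the growth.

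**Proposition 1.** *For $0\le j\le k<n$, let $b_{kj}\ge0$ and $\theta_j,e_{kj}\in\mathbb C$. Put $E=\sum_{k,j}|e_{kj}|$, $p_0=q_0=1$, and*

$$q_{k+1}=q_k+\sum_{j\le k}b_{kj}q_j,\qquad p_{k+1}=p_k+\sum_{j\le k}(b_{kj}\theta_j+e_{kj})p_j .$$

*(i) If $|\theta_j|\le\Theta$ for all $j$, where $\Theta\ge1$, then $|p_n|\le q_n^\Theta e^E$.*

*(ii) Suppose in addition that $\operatorname{Re}\theta_j\le m$ and $|\arg\theta_j|\le\varphi<\pi/2$ for all $j$, where $m>1$ and $(\Theta+1)\sin\varphi\le m-1$. Then $|p_n|\le q_n^me^E$.*

*(iii) If $|\theta_j-1|\le\delta$ for all $j$, then $|p_n-q_n|\le q_n(q_n^\delta e^E-1)$.*

**Proof.** The sequence $q_k$ is nondecreasing. We first prove (i) and (ii) for $E=0$.

Part (i) follows by induction and convexity:

$$|p_{k+1}|\le q_k^\Theta+\Theta\sum_jb_{kj}q_j^\Theta\le q_k^\Theta+\Theta q_k^{\Theta-1}(q_{k+1}-q_k)\le q_{k+1}^\Theta .$$

For (ii), we may assume that $\operatorname{Re}\theta_j<m$, by increasing $m$ and then passing to the limit. Extend $p$ and $q$ to $[0,n]$ by linear interpolation. Set $Q=p/q$ and $S=\max_{[0,n]}|p|/q^m$. On $(k,k+1)$ we have $q'=\sum_jb_{kj}q_j$ and

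$$Q'=\frac1q\sum_{j\le k}b_{kj}q_j\big(\theta_jQ(j)-Q\big).$$

Since $|Q|\le Sq^{m-1}$ and $q$ is nondecreasing, it follows that

$$|Q'|\le(\Theta+1)S\,q^{m-2}q'. \tag{5}$$

Suppose that $S>1$. Let $s\in(k,k+1]$ be the first point where the maximum is attained. Some $b_{kj}$ is positive, since otherwise $p$ and $q$ would be constant on $[k,k+1]$. For $j\le k$, put

$$U_j=Q(j)/Q(s),\qquad \delta_j=1-(q_j/q(s))^{m-1}.$$

We have $|Q(s)|=Sq(s)^{m-1}$. The definition of $S$ and integration of (5) over $[j,s]$ give

$$|U_j|\le1-\delta_j,\qquad |1-U_j|\le\frac{\Theta+1}{m-1}\,\delta_j .$$

Therefore $\operatorname{Re}(1-U_j)\ge\delta_j\ge|1-U_j|\sin\varphi$. Thus $1-U_j$ either vanishes or has argument at most $\pi/2-\varphi$ in absolute value. This gives $\operatorname{Re}(\theta_j(1-U_j))\ge0$, and hence $\operatorname{Re}(\theta_jU_j)<m$. The left derivative of $\log(|p|/q^m)$ at $s$ is

$$\frac1{q(s)}\sum_{j\le k}b_{kj}q_j\big(\operatorname{Re}(\theta_jU_j)-m\big)<0 .$$

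This contradicts maximality at $s$. Hence $S=1$.

Now let $E$ be arbitrary, and write $m=\Theta$ in case (i). Define

$$P^l_l=1,\qquad P^l_{k+1}=P^l_k+\sum_{j=l}^kb_{kj}\theta_jP^l_j\quad(k\ge l).$$

Define $q^l_k$ in the same way with every $\theta_j$ replaced by $1$. Induction gives $q^l_k\le q_k/q_l$, so the case $E=0$ yields $|P^l_k|\le(q_k/q_l)^m$. By linearity,

$$p_k=P^0_k+\sum_{l<k}P^{l+1}_k\sum_{j\le l}e_{lj}p_j .$$

Hence $Y_k=|p_k|/q_k^m$ satisfies $Y_k\le1+\sum_{l<k}\sum_{j\le l}|e_{lj}|Y_j$. By induction, $Y_k\le\prod_{l<k}(1+\sum_j|e_{lj}|)\le e^E$. This proves (i) and (ii).

Finally, $p_n$ is a polynomial in the variables $\theta_j-1$ and $e_{kj}$, with nonnegative coefficients and constant term $q_n$. So $q_n+|p_n-q_n|$ is at most its value at $\delta$ and $|e_{kj}|$. By (i), that value is at most $q_n^{1+\delta}e^E$, which proves (iii). □

**Proposition 2.** *There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let $n\ge1$ and $M\in[0,\infty]$. For $0\le j\le k<n$, let $\eta_{kj}$ be real numbers with $\sum\eta_{kj}^-\le M$, and let $\kappa_j,\mu_j\in\mathbb C$ satisfy $|\kappa_j|+|\mu_j|\le1$. Define $p_0=1$ and*

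$$p_{k+1}(\zeta)=p_k(\zeta)+\zeta\sum_{j\le k}\eta_{kj}r_j(\zeta)p_j(\zeta),\qquad r_j(\zeta)=\frac{1+\mu_j\zeta}{1-\kappa_j\zeta}. \tag{6}$$

*Then $G(\zeta)=\zeta p_n(\zeta)$ satisfies $\|G\|_a\ge c_1a$ whenever $0<a\le c_0/\Phi(n,M)$.*

**Proof.** Take $c_0=\min\{10^{-3},(20K_0)^{-1/2}\}$. By induction, $p_k\prod_{j<k}(1-\kappa_j\zeta)$ is a polynomial of degree at most $2k$. So Lemma 2 applies to $G$.

Suppose first that $\Phi(n,M)=n$, so that $na\le c_0$. The sub-mean value inequality for $\log|p_n|$ on the circle $|\zeta|=a$ and Lemma 2 give

$$0=\log|p_n(0)|\le\log\frac{K_0e^{K_0c_0}\|G\|_a}{a}+\frac1{4\pi}\int_0^{2\pi}\log\frac1{|\cos s|}\,ds .$$

The integral is finite, which proves the claim in this case.

From now on $\Phi(n,M)=\sqrt n+M$. Thus $na^2\le c_0^2$ and $Ma\le c_0$. For $|\zeta|\le\rho$ we have

$$|r_j(\zeta)-1|\le2|\zeta|\le0.02. \tag{7}$$

Given $0<\varepsilon\le a$ and $|\zeta|\le\rho$, the recursion (6) is that of Proposition 1 with

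$$b_{kj}=\varepsilon\eta_{kj}^+,\qquad\theta_j=\frac\zeta\varepsilon r_j(\zeta),\qquad e_{kj}=-\eta_{kj}^-\zeta r_j(\zeta),\qquad E\le2M|\zeta|. \tag{8}$$

Let $u(\varepsilon)=\log q_n\ge0$ for these $b_{kj}$. The function $u$ is continuous and tends to zero as $\varepsilon\to0$. Apply Proposition 1(iii) at $\zeta=\varepsilon$, with $\delta=2\varepsilon$ and $E\le1/5$. Since $e^{2/5}-1<1/2$, we obtain

$$\varepsilon u(\varepsilon)\le\tfrac1{10}\quad\Longrightarrow\quad|p_n(\varepsilon)|\ge\tfrac12e^{u(\varepsilon)}. \tag{9}$$

*Case 1: $au(a)>1/10$.* Choose $\varepsilon\in(0,a)$ with $\varepsilon u(\varepsilon)=1/10$. Then $K_0n\varepsilon\le K_0c_0^2/\varepsilon\le1/(20\varepsilon)$. By (9), Lemma 2 and $a\le1$,

$$\|G\|_a\ge\frac{\varepsilon^{3/2}e^{1/(20\varepsilon)}}{2K_0}.$$

The right-hand side has a positive infimum over $\varepsilon>0$, so the claim follows.

*Case 2: $au(a)\le1/10$.* Write $u=u(a)$ and $R=\rho/a\ge10$. Define

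$$F(\xi)=\xi\,p_n(a\xi)\,e^{-u\xi}\quad(|\xi|\le R),\qquad W=\{\xi:|\xi|\ge5,\ |\arg\xi|\le\pi/6\}.$$

By (9), $|F(1)|\ge1/2$. We bound $F$ from above by using (8) with $\varepsilon=a$ and $\zeta=a\xi$. By (7),

$$|\theta_j-\xi|\le2a|\xi|^2\le0.02|\xi|,\qquad E\le|\xi|/5 .$$

For $\xi\in W$ with $|\xi|\le R$, take

$$\Theta=1.02|\xi|,\qquad m=\operatorname{Re}\xi+2a|\xi|^2,\qquad\varphi=\pi/6+\arcsin0.02 .$$

Proposition 1(ii) applies, because

$$\frac{m-1}{\Theta+1}\ge\frac{0.86|\xi|-1}{1.02|\xi|+1}\ge\frac{3.3}{6.1}>0.52\ge\sin\varphi .$$

The factor $e^{-u\xi}$ cancels the term $u\operatorname{Re}\xi$ in the resulting exponent, and we get

$$\log|F(\xi)|\le\log|\xi|+2au|\xi|^2+|\xi|/5\le|\xi|^2. \tag{10}$$

For $|\xi|=R$ and $\operatorname{Re}\xi\ge0$, Proposition 1(i) and $u\le1/(10a)=10R$ give

$$\log|F(\xi)|\le\log R+1.02\,uR+R/5\le11|\xi|^2. \tag{11}$$

Let $\varpi$ be the harmonic measure at $1$ of the Jordan domain

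$$\Omega=\{\xi:\operatorname{Re}\xi>0,\ |\xi|<R\}\setminus W .$$

Its boundary consists of the segment $I=[-iR,iR]$ and of points covered by (10) or (11).

We claim that the second moment of $\varpi$ is bounded independently of $R$. Let $\psi(\xi)=\xi^{4/3}(5-\xi)^{2/3}$, with principal branches. This function is holomorphic in $\Omega_\infty=\{\operatorname{Re}\xi>0\}\setminus W$ and continuous on its closure. Uniformly for $\pi/6\le\arg\xi\le\pi/2$,

$$\psi(\xi)=|\xi|^2e^{i(2\arg\xi-2\pi/3)}\big(1+O(1/|\xi|)\big)\qquad(|\xi|\to\infty).$$

Here $|2\arg\xi-2\pi/3|\le\pi/3$. By conjugate symmetry, $\operatorname{Re}\psi(\xi)\ge|\xi|^2/3$ for all large $\xi\in\overline{\Omega_\infty}$. Hence $|\xi|^2\le3\operatorname{Re}\psi(\xi)+K_3$ on all of $\overline{\Omega_\infty}$. Lemma 1(i) now gives $\int|\xi|^2d\varpi\le3\psi(1)+K_3$, as claimed.

Apply Lemma 1(i) to $F$. Together with (10), (11) and $|F(1)|\ge1/2$, it gives

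$$\int_I\log|F|\,d\varpi\ge-\log2-11\int|\xi|^2d\varpi\ge-K_4 .$$

The domain $\Omega$ contains the right half-disc of radius $5$, so $\varpi(I)\ge c_2$ by Lemma 1(ii). Jensen's inequality yields

$$\int_I|F|^2d\varpi\ge\varpi(I)\,e^{-2K_4/\varpi(I)}\ge c_2e^{-2K_4/c_2}.$$

On $I$ we have $|F(is)|=|G(ias)|/a$, and $d\varpi\le ds/(\pi(1+s^2))$ by Lemma 1(ii). The left-hand side is therefore at most $\|G\|_a^2/a^2$. □

We can now prove the main lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $L\ge0$, $\beta>0$, $N\ge1$ and $M\in[0,\infty]$. There exist an instance of (1) on a separable Hilbert space, with bounded linear operators and unique solution $0$, and a point $w_0\ne0$, such that every run (3) from $w_0$ with $M_N\le M$ satisfies*

$$\operatorname{res}(y)\ge\frac{c\,\Lambda d_0}{\min\{N,\sqrt N+M\}}$$

*for all $0\le k\le N$ and all $y\in\{x_k\}\cup\{w_k-\tau v_k:\tau\ge0\}$.*

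**Proof.** For $a>0$, let $\mathcal H_a=L^2(\nu_a;\mathbb C)$, regarded as a real Hilbert space. Let $w_0$ be the constant function $1$, so that $\|w_0\|\le1$. Write $\zeta=i\omega$, and identify a bounded function with the operator of multiplication by it.

If $L\ge1/\beta$, take

$$B=iL,\qquad A=-iL-L\zeta,\qquad C=0 .$$

Both $A$ and $B$ are bounded and skew, hence maximal monotone, and $\|B\|=L$. Their sum $-L\zeta$ is injective. From (3),

$$x_j=\frac{w_j}{1-\kappa_j\zeta},\qquad v_j=(A+B)x_j=-\frac{L\zeta\,w_j}{1-\kappa_j\zeta},\qquad\kappa_j=\frac{\gamma_jL}{1-i\gamma_jL}.$$

We have $|\kappa_j|<1$ for every $\gamma_j>0$. Thus $w_k(\omega)=p_k(i\omega)$, where $p_k$ obeys (6) with $\mu_j=0$ and $\eta_{kj}=Lh_{kj}$.

If $L<1/\beta$, take

$$A=B=0,\qquad C=-\frac{\zeta}{\beta(1-\zeta)} .$$

Pointwise $\operatorname{Re}C=\beta|C|^2$, so $C$ is $\beta$-cocoercive. It is also injective, and $v_j=Cw_j$. Now (6) holds with $\kappa_j=1$, $\mu_j=0$ and $\eta_{kj}=h_{kj}/\beta$.

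In both cases the negative parts of the $\eta_{kj}$ with $k<N$ sum to at most $M$. Let $a\le c_0/\Phi(N+1,M)$ and $k\le N$. The point $y=w_k-\tau v_k$ is reached by keeping the first $k$ steps and making one step with a nonnegative coefficient. After padding with zero steps, Proposition 2 with $n=N+1$ gives $\|\zeta y\|\ge c_1a$.

In the first case, $\operatorname{res}(y)\ge\frac\Lambda2\|\zeta y\|$ for every $y$, and $|x_k|\ge|w_k|/2$ pointwise. In the second case, $\operatorname{res}(y)\ge\frac\Lambda4\|\zeta y\|$ for every $y$, and $x_k=w_k-\gamma_kv_k$. Hence every point in the statement satisfies

$$\operatorname{res}(y)\ge c_1\Lambda a/4. \tag{12}$$

Take $a=c_0/\Phi(N+1,M)$ and use $\Phi(N+1,M)\le2\Phi(N,M)$ and $d_0\le1$. □

For the converse we need a perturbed form of the basic FBHF estimate of [1].

**Proposition 3.** *Let $\gamma=1/(2\Lambda)$, and let $x,t$ be computed from $w$ as in (3). Then $\operatorname{res}(x)\le3\Lambda\|w-x\|$. Moreover, for all $y\in\mathcal H$ and $e\in\gamma(A+B+C)y$,*

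$$\|t+e-y\|^2\le\|w-y\|^2-\tfrac12\|w-x\|^2+2\|e\|^2. \tag{13}$$

**Proof.** The first claim holds because $(w-x)/\gamma-(B+C)w+(B+C)x\in(A+B+C)x$.

Next, $w-t-\gamma Cw\in\gamma(A+B)x$. Monotonicity of $A+B$ and cocoercivity of $C$ give

$$\begin{aligned}\langle x-y,w-t-e\rangle&\ge\gamma\langle x-y,Cw-Cy\rangle\\&\ge\gamma\beta\|Cw-Cy\|^2-\gamma\|w-x\|\,\|Cw-Cy\|\ge-\frac\gamma{4\beta}\|w-x\|^2 .\end{aligned}$$

Also $\|t+e-x\|^2\le2\gamma^2L^2\|w-x\|^2+2\|e\|^2$. Insert both bounds into the identity

$$\|t+e-y\|^2=\|w-y\|^2-2\langle x-y,w-t-e\rangle+\|t+e-x\|^2-\|w-x\|^2 .$$

Since $\gamma/(2\beta)+2\gamma^2L^2\le\gamma\Lambda=1/2$, this proves (13). □

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $N\ge1$, $M\in[0,\infty]$ and $\gamma_k=\gamma=1/(2\Lambda)$. There are coefficients $h_{kj}$, depending only on $N$, $M$ and $\Lambda$, such that $M_N\le M$ and, for every instance of (1) and every $w_0$,*

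$$\min_{k\le N}\|w_k-x_k\|\le\frac{Kd_0}{\Phi(N,M)},\qquad\min_{k\le N}\operatorname{res}(x_k)\le\frac{3K\Lambda d_0}{\Phi(N,M)} .$$

**Proof.** By Proposition 3, it suffices to prove the first bound.

If $M\le\sqrt N$, use plain FBHF. Summing (13) with $e=0$ and $y$ the solution nearest to $w_0$ gives $\sum_k\|w_k-x_k\|^2\le2d_0^2$. The bound follows because $\Phi(N,M)\le2\sqrt N$.

Now let $M>\sqrt N$ and $n=\min\{N,M\}$, so that $\Phi(N,M)\le2n$. Let $S\ge0$ be the largest integer with $4(2^S-1)\le n$. Then $2^S>n/8$. Put $\sigma_s=2^{s-S}$ for $0\le s\le S$, and $u_0=w_0$. For $s=0,\dots,S-1$, stage $s$ consists of $2/\sigma_s$ steps

$$w_{k+1}=\frac{t_k+\sigma_su_s}{1+\sigma_s}. \tag{14}$$

Denote the first and last points of stage $s$ by $w^{(s)}$ and $w^{(s+1)}$, with $w^{(0)}=w_0$. After the stage, set $u_{s+1}=(u_s+w^{(s+1)})/2$. The stages use $4(2^S-1)\le n$ steps. All later coefficients are zero.

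*Negative mass.* Write the current iterate as $w_0-\gamma\sum_j\pi_jv_j$ and the current anchor $u_s$ as $w_0-\gamma\sum_j\pi_j'v_j$. Step (14) creates the weights $\pi_k=1/(1+\sigma_s)$ and $\pi_k'=0$. It replaces each older $\pi_j$ by a convex combination of $\pi_j$ and $\pi_j'$. An anchor update replaces $\pi_j'$ by $(\pi_j+\pi_j')/2$. Thus $0\le\pi_j'\le\pi_j\le1$ throughout, and each $\pi_j$ is nonincreasing after its creation. Since $h_{kj}$ is $\gamma$ times the increment of $\pi_j$ at step $k$, we obtain $M_N\le\Lambda\gamma n\le M$.

*Residual.* For $0\le s\le S$, maximal monotonicity gives a unique $y_s$ such that

$$e_s:=\sigma_s(u_s-y_s)\in\gamma(A+B+C)y_s .$$

Put $\Psi_s=\|e_s\|+\sigma_s\|w^{(s)}-y_s\|$. The point $y_0$ is the image of $w_0$ under a resolvent of $A+B+C$. Hence $\|w_0-y_0\|\le d_0$ and $\Psi_0\le2\sigma_0d_0$.

During stage $s$ we have $(1+\sigma_s)(w_{k+1}-y_s)=t_k+e_s-y_s$. By (13),

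$$\|w_{k+1}-y_s\|^2\le(1+\sigma_s)^{-2}\big(\|w_k-y_s\|^2+2\|e_s\|^2\big).$$

Iterating this inequality and using $(1+\sigma_s)^{1/\sigma_s}\ge2$, we get

$$D_s:=\|w^{(s+1)}-y_s\|\le\tfrac14\|w^{(s)}-y_s\|+\|e_s\|/\sqrt{\sigma_s}.$$

Let $\Delta=w^{(s+1)}-y_{s+1}$ and $\Delta'=y_{s+1}-y_s$. Then $e_{s+1}-e_s=\sigma_s(\Delta-\Delta')$, so monotonicity gives $\langle\Delta,\Delta'\rangle\ge0$. Both $\|\Delta\|$ and $\|\Delta-\Delta'\|$ are therefore at most $\|\Delta+\Delta'\|=D_s$. Consequently

$$\Psi_{s+1}\le\|e_s\|+3\sigma_sD_s\le(1+3\sqrt{\sigma_s})\Psi_s .$$

Since $3\sum_{s<S}\sqrt{\sigma_s}<8$, we obtain $\Psi_S\le2e^82^{-S}d_0$. Finally, apply (13) at $w_k=w^{(S)}$ with $y=y_S$ and $e=e_S$. As $\sigma_S=1$, it gives

$$\|w_k-x_k\|\le2\Psi_S\le32e^8d_0/n\le64e^8d_0/\Phi(N,M).\qquad\square$$

**Remark 2.** Theorems 1 and 2 prove (2). Table 1 lists the three regimes. Negative mass up to $\sqrt N$ does not change the order. Between $\sqrt N$ and $N$, the optimal residual is inversely proportional to it.

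**Table 1.** Optimal worst-case residual of the best iterate, up to absolute constants.

| Allowed negative mass | Residual | Attained by |
|---|---|---|
| $0\le M\le\sqrt N$ | $\Lambda d_0/\sqrt N$ | FBHF |
| $\sqrt N<M\le N$ | $\Lambda d_0/M$ | (14) |
| $M>N$ | $\Lambda d_0/N$ | (14) |

**Remark 3** (Dimension two). Suppose that the parameters are prescribed in advance and that only $w_N$ is tested. Since $\nu_a$ has mass less than one, Proposition 2 provides some $\omega\ne0$ in $[-\rho,\rho]$ with $|\omega p_N(i\omega)|\ge c_1a$. The operators in the proof of Theorem 1, restricted to this single frequency, give the same lower bound on $\mathbb C=\mathbb R^2$.

**Remark 4** (One problem for all horizons). At the cost of a logarithm, the instance can be made independent of $N$ and $M$. Take the direct sum of the instances on $\mathcal H_{2^{-l}}$, $l\ge1$, and let the $l$th component of $w_0$ be the constant $1/l$. Every run projects to a run on each summand. Apply (12) to the smallest $l$ with $2^{-l}\le c_0/\Phi(N+1,M_N)$. For every run from $w_0$ and every $N\ge1$, this gives

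$$\min_{k\le N}\min\{\operatorname{res}(w_k),\operatorname{res}(x_k)\}\ge\frac{c_3\Lambda d_0}{\Phi(N,M_N)\log\big(2\Phi(N,M_N)\big)} .$$

## 4. Inertial, Fixed Point and Primal–Dual Schemes

We first return to the question raised by [9]. In (4), $z_{k+1}=w_k-\lambda_k\gamma_kv_k$. Remark 1(ii) and Theorem 1 with $M=0$ therefore give the following result.

**Corollary 1.** *For all $L\ge0$, $\beta>0$ and $N\ge1$, there are a linear instance of (1) and a point $z_0$ with $d_0>0$ such that the following holds. For all $\alpha_{kl}\ge0$, $\lambda_k\ge0$ and $\gamma_k>0$, each of the points $w_k,x_k,t_k,z_{k+1}$ generated by (4) with $k\le N$ has residual at least $c\Lambda d_0/\sqrt N$.*

No upper bound on the parameters is assumed. Hence neither leaving the convergence region of [9] nor tuning nonnegative parameters adaptively improves the worst-case order.

The law (2) also holds for fixed point iterations, in the matrix form studied in [15].

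**Corollary 2.** *Let $N\ge1$ and $M\in[0,\infty]$. Consider nonexpansive maps $T$ on real Hilbert spaces that have a fixed point, and the methods*

$$w_{k+1}=w_k-\sum_{j\le k}h_{kj}(w_j-Tw_j),\qquad\sum_{k<N}\sum_{j\le k}h_{kj}^-\le M .$$

*The optimal worst-case value of $\min_{k\le N}\|w_k-Tw_k\|/d_0$ lies between two positive absolute multiples of $1/\Phi(N,M)$.*

**Proof.** The map $T$ is nonexpansive if and only if $C=\mathrm{Id}-T$ is $\frac12$-cocoercive. Take $A=B=0$ and $L=0$, so that $\Lambda=2$. Then $v_k=w_k-Tw_k$ and $w_k-x_k=\gamma_kv_k$. Apply Theorems 1 and 2 with $2M$ in place of $M$, and use $\Phi(N,M)\le\Phi(N,2M)\le2\Phi(N,M)$. □

The lower bound persists in the convex application considered in [9]. Let $f$ and $g$ be proper, lower semicontinuous and convex, let $\phi$ be convex with Lipschitz gradient, and let $D$ be bounded and linear. The primal–dual form [27] of

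$$\min_x\ f(x)+g(Dx)+\phi(x) \tag{15}$$

is problem (1) with

$$A(x,y)=\partial f(x)\times\partial g^*(y),\qquad B(x,y)=(D^*y,-Dx),\qquad C(x,y)=(\nabla\phi(x),0).$$

**Corollary 3.** *Let $\ell>0$, $N\ge1$ and $M\in[0,\infty]$. There are an instance of (15) with $\phi=0$ and $\|D\|=\ell$, and a primal–dual starting point with $0<d_0<\infty$, such that the following holds. Every run (3) from this point with $\gamma_k\le1/\ell$ and $\ell\sum_{k<N}\sum_jh_{kj}^-\le M$ satisfies*

$$\min_{k\le N}\min\{\operatorname{res}(w_k),\operatorname{res}(x_k)\}\ge\frac{c_0c_1\,\ell\,d_0}{2\,\Phi(N,M)} .$$

**Proof.** Let $a=c_0/\Phi(N,M)$, and let $D$ be multiplication by $\ell\omega$ on $L^2(\nu_a;\mathbb R)$. Take $f=0$ and let $g$ be the indicator function of $\{0\}$. Then $A=C=0$.

Identify $(x,y)$ with $x+iy$ and start from $w_0=1$. With $\zeta=i\omega$, we have $B=-\ell\zeta$, and

$$x_j=(1+\gamma_j\ell\zeta)w_j,\qquad v_j=-\ell\zeta(1+\gamma_j\ell\zeta)w_j .$$

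This is (6) with $\kappa_j=0$, $\mu_j=\gamma_j\ell\le1$ and $\eta_{kj}=\ell h_{kj}$. Proposition 2 gives $\operatorname{res}(w_k)\ge c_1\ell a$, and $|x_k|\ge|w_k|/2$ pointwise.

To make $\|D\|$ equal to $\ell$, add a one-dimensional summand on which $D=\ell$ and the starting point vanishes. □

The condition $\gamma_k\le1/\ell$ covers every step size admitted in [9]. Unlike Theorem 1, Corollary 3 does not address long steps. These are known to accelerate the extragradient method on bilinear problems [28].

## 5. Conclusions

For FBHF methods with arbitrary linear memory, the allowed negative mass $M$ determines the optimal worst-case residual of the best iterate. After $N$ steps it has order $\Lambda d_0/\min\{N,\sqrt N+M\}$. Nonnegative inertia and relaxation have no negative mass, so they cannot improve on the order $N^{-1/2}$. Every method in this class with rate $O(1/N)$ must use negative mass of order at least $N$, as anchoring and averaging do.

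These are worst-case statements, and the absolute constants have not been optimized. They leave room for gains by a constant factor, and for faster rates on special classes such as smooth convex minimization or problems with an error bound.

## References

1. Briceño-Arias, L.M.; Davis, D. Forward-backward-half forward algorithm for solving monotone inclusions. *SIAM J. Optim.* **2018**, *28*, 2839–2871.
2. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
3. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
4. Nesterov, Y. A method for unconstrained convex minimization problem with the rate of convergence $O(1/k^2)$. *Doklady AN SSSR* **1983**, *269*, 543–547.
5. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
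6. Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **2020**, *184*, 243–287.
7. Boţ, R.I.; Sedlmayer, M.; Vuong, P.T. A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. *J. Mach. Learn. Res.* **2023**, *24*, 1–37.
8. Combettes, P.L.; Glaudin, L.E. Quasi-nonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **2017**, *27*, 2356–2380.
9. Zong, C.; Tang, Y.; Zhang, G. A relaxed inertial method for solving monotone inclusion problems with applications. *Symmetry* **2024**, *16*, 466.
10. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
11. Kim, D. Accelerated proximal point method for maximally monotone operators. *Math. Program.* **2021**, *190*, 57–87.
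12. Boţ, R.I.; Nguyen, D.-K. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM J. Numer. Anal.* **2023**, *61*, 2813–2843.
13. Cai, Y.; Oikonomou, A.; Zheng, W. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In *Proceedings of ICML*, 2024.
14. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
15. Yoon, T.; Ryu, E.K.; Grimmer, B. H-invariance theory: A complete characterization of minimax optimal fixed-point algorithms. *arXiv* **2025**, arXiv:2511.14915.
16. Gu, G.; Yang, J. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. *arXiv* **2019**, arXiv:1904.05495.
17. Golowich, N.; Pattathil, S.; Daskalakis, C. Tight last-iterate convergence rates for no-regret learning in multi-player games. In *Proceedings of NeurIPS*, 2020; arXiv:2010.13724.
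18. Contreras, J.P.; Cominetti, R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* **2023**, *199*, 343–374.
19. Gidel, G.; Askari Hemmat, R.; Pezeshki, M.; Le Priol, R.; Huang, G.; Lacoste-Julien, S.; Mitliagkas, I. Negative momentum for improved game dynamics. In *Proceedings of AISTATS*, 2019.
20. Shugart, H.; Altschuler, J.M. Negative stepsizes make gradient-descent-ascent converge. *arXiv* **2025**, arXiv:2505.01423.
21. Shugart, H.; Wang, S.; Altschuler, J.M. Negative momentum for convex-concave optimization. *arXiv* **2026**, arXiv:2604.17145.
22. Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Proceedings of NeurIPS*, 2018.
23. Chen, L.; Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.* **2024**, *25*.
24. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
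25. Ransford, T. *Potential Theory in the Complex Plane*; Cambridge University Press, 1995.
26. Grimmett, G. *Percolation*, 2nd ed.; Springer, 1999.
27. Briceño-Arias, L.M.; Combettes, P.L. A monotone+skew splitting model for composite monotone inclusions in duality. *SIAM J. Optim.* **2011**, *21*, 1230–1250.
28. Wu, Y.; Zheng, W.; Cai, Y.; Luo, H. Accelerating min-max optimization via power-law stepsizes. *arXiv* **2026**, arXiv:2606.01764.
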